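# PARTIAL BREAKDOWN OF EQUIVARIANT ESTIMATORS OF SCATTER: AN UPPER BOUND AND A LOW-DEGREE BARRIER

Claude

*Autonomous unpublished manuscript*

Consider $n$ observations from an $m$-variate normal distribution, of which a fixed fraction $\varepsilon<\frac12$ is replaced by an adversary. An estimator of scatter loses one direction for each of its eigenvalues, relative to the true covariance, that is wrong by more than a fixed factor. Monotone M-estimators can lose about $\varepsilon m$ directions or more, even at the population level. For $Cm\le n\le m^2$, an affine equivariant estimator computed in at most $n$ spectral steps is shown to lose only $O(m^2/n)$, with high probability.

The main result is a bound of the same order, up to a power of $\log m$, against polynomials of low degree. Outliers are constructed which inflate the sample by an arbitrary factor in that many directions, and which no polynomial of degree $(\log m)^2$ in the hat matrix can detect. When $m/\varepsilon\le n=O(m)$, a positive fraction of all directions is hidden from polynomials of degree $m^{1/100}$. Any equivariant estimator that lost fewer than half as many directions would detect the outliers. This is evidence of computational hardness, not a proof covering all algorithms.

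*Key words and phrases.* Robust estimation, scatter matrix, breakdown, M-estimators, low-degree polynomials, Grassmann manifold.

**1. Introduction.** An estimator of multivariate scatter is usually asked to be equivariant, to resist a fixed fraction of outliers, and to be computable when the dimension $m$ is large. Maronna (1976, Section 7) showed that monotone M-estimators fail the second requirement, their breakdown point being at most $1/(m+1)$. He also found that outliers spread over a sphere must be $m$ times as numerous as outliers placed at one point in order to make the estimate explode. This suggests counting the directions in which an estimator fails.

More precisely, suppose that an adversary replaces a fraction $\varepsilon$ of a sample of size $n$ from $N(\mathbf t,\Sigma)$. We say that an estimate $\mathbf V$ *loses $r$ directions at factor $L$* if $r$ eigenvalues of $\Sigma^{-1}\mathbf V$ lie outside $[1/L,L]$. The question is how small $r$ can be made by a fast equivariant estimator.

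Earlier work mostly asks whether $r=0$. The contaminations that break M-estimators are described by Dümbgen and Tyler (2005) and Tyler (2014). Hardt and Moitra (2013) treat the related recovery of a subspace, with a hardness result for worst-case data. If computation is free, $r=0$ is possible for small $\varepsilon$ with $n$ of order $m$ (Chen, Gao and Ren, 2018). In polynomial time it is possible with $n$ roughly of order $m^2$ (Diakonikolas et al., 2019, 2025). Lower bounds for restricted classes of algorithms indicate that one direction can be hidden when $n\ll m^2$ (Diakonikolas, Kane and Stewart, 2017; Mao and Wein, 2021). These results leave open whether a fast estimator must lose a few directions or a large part of the space.

In this paper we treat the range $Cm\le n\le m^2$, for fixed $\varepsilon$, and obtain the order

$$r\approx m^2/n \tag{1.1}$$

from both sides. The upper bound is a short adaptation of the filter of Diakonikolas et al. (2019). The lower bound is the main contribution. It holds in the low-degree framework (Hopkins, 2018; Kunisky, Wein and Bandeira, 2019). It matches (1.1) up to a power of $\log m$, and up to a constant when $n=O(m)$.

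The lower bounds just cited use independent outliers, and constructions of that kind stop at $r\approx m/\sqrt n$, the square root of (1.1). We instead choose the outliers jointly, so that their share of the total scatter has a prescribed spectrum. The advantage of every polynomial is then bounded in terms of the power sums of that spectrum. When $n=O(m)$, it is enough to match four of them. The use of dependent outliers to cancel a quadratic statistic is due to Canonne et al. (2023), in an information-theoretic problem on means. Related ideas are the spectral planting of Bandeira, Kunisky and Wein (2020) and the invariant polynomials of Kunisky, Moore and Wein (2024).

Section 3 counts the directions lost by M-estimators, and Section 4 proves the upper bound. The outliers are defined in Section 5. The general bound is proved in Sections 6 and 7, and applied to estimation in Section 8. Finally, Section 9 treats independent outliers and states the limits of the results.

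**2. Notation and assumptions.** Euclidean and operator norms are denoted by $|\cdot|$, and the Frobenius norm by $|\cdot|_F$. The sample is an $n\times m$ matrix $\mathbf X$ with rows $\mathbf x_i'$. An estimator is *equivariant* if $\mathbf V(\mathbf X\mathbf A')=\mathbf A\mathbf V(\mathbf X)\mathbf A'$ for all nonsingular $\mathbf A$. Affine equivariant estimators have this property.

Throughout, $\varepsilon\in(0,\frac12)$ is fixed and $k=\lfloor\varepsilon n\rfloor$. A *contaminated sample* is a normal sample in which at most $k$ points have been replaced, in a way that may depend on the whole sample. The other points are called *good*. The letters $c,C$ denote positive constants that depend only on $\varepsilon$ and may change from line to line.

In Sections 5–8, $D$ is a positive integer and we assume:

(A) $m\le k$, $\ n\le m^2$, $\ D\le m^{1/6}$, and $m$ exceeds a constant depending on $\varepsilon$.

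Note that (A) remains true when $m$ is replaced by $k$.

**3. M-estimators.** Let $u\ge0$ be continuous and nonincreasing on $[0,\infty)$, and let $\psi(s)=su(s)$ be nondecreasing with finite supremum $K>m$. With the location known, Maronna's equation for scatter is

$$E_P\,u(\mathbf x'\mathbf V^{-1}\mathbf x)\,\mathbf x\mathbf x'=\mathbf V. \tag{3.1}$$

The following elementary result interpolates between his two examples.

THEOREM 1. *Let $P=(1-\varepsilon)N(\mathbf 0,\mathbf I)+\varepsilon\nu$, and let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of a solution of (3.1).*

(i) *If $j>\varepsilon K$, then $\lambda_j\le u(0)/(1-\varepsilon K/j)$ for every $\nu$.*

(ii) *If $j<\varepsilon K$ and $\nu$ is uniform on the sphere of radius $M$ in a fixed $j$-dimensional subspace $W$, then $\lambda_j\to\infty$ along any sequence $M\to\infty$ for which solutions exist.*

PROOF. Put $\mathbf z=\mathbf V^{-1/2}\mathbf x$. For any orthogonal projection $\Pi$ of rank $j$, (3.1) gives $j=E_Pu(|\mathbf z|^2)|\Pi\mathbf z|^2$. Projecting on the first $j$ eigenvectors of $\mathbf V$ yields $j\le u(0)j/\lambda_j+\varepsilon K$, which is (i).

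Projecting on $\mathbf V^{-1/2}W$ yields $j\ge\varepsilon E\psi(M^2\theta'\mathbf V^{-1}\theta)$, with $\theta$ uniform on the unit sphere of $W$. Suppose that $\lambda_j\le\Lambda$ along a subsequence. Then $\mathbf V^{-1}\ge\Pi_M/\Lambda$ for projections $\Pi_M$ of rank $m-j+1$, which we may assume to converge. The kernel of the limit has dimension $j-1$, so it almost surely misses $\theta$. Dominated convergence gives $j\ge\varepsilon K$, a contradiction. ∎

**4. A reweighted estimator.** Let $\mathbf y_i=(\mathbf x_i',1)'$. For weights $w_i\in[0,1]$, let $E_w$ denote the normalized weighted average, and put $\mathbf M=E_w\mathbf y\mathbf y'$ and $\mathbf z_i=\mathbf M^{-1/2}\mathbf y_i$. Consider the quadratic form on symmetric matrices

$$v(\mathbf A)=E_w(\mathbf z'\mathbf A\mathbf z-\operatorname{tr}\mathbf A)^2,$$

which is the weighted variance of $\mathbf z'\mathbf A\mathbf z$.

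Fix a threshold $\kappa$ and start with all $w_i=1$. If $v(\mathbf A)\le\kappa|\mathbf A|_F^2$ for all $\mathbf A$, stop and let $\mathbf V$ be the weighted covariance matrix of the $\mathbf x_i$. Otherwise take an orthonormal basis $\{\mathbf A_s\}$ of the top eigenspace of $v$, set

$$\tau_i=\sum_s(\mathbf z_i'\mathbf A_s\mathbf z_i-\operatorname{tr}\mathbf A_s)^2,\qquad w_i\leftarrow w_i\Big(1-\tau_i\big/\max_{l:\,w_l>0}\tau_l\Big),$$

and repeat. If $\mathbf M$ ever becomes singular or undefined, return the sample covariance.

Each step annuls a weight, so there are at most $n$ steps. An affine map of the data acts orthogonally on the $\mathbf z_i$ and leaves the weights unchanged. Hence $\mathbf V$ is affine equivariant.

LEMMA 1. *Let the $\mathbf x_i$ be independent $N(\mathbf 0,\mathbf I)$ and $n\ge Cm$. With probability at least $1-Ce^{-cm}$,*

$$n^{-1}\sum_i(\mathbf y_i'\mathbf A\mathbf y_i-\operatorname{tr}\mathbf A)^2\le C(1+m^2/n)|\mathbf A|_F^2\quad\text{for all symmetric }\mathbf A, \tag{4.1}$$

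$$c\mathbf I\le E_w\mathbf y\mathbf y'\le C\mathbf I\quad\text{whenever }\textstyle\sum_i w_i\ge(1-2\varepsilon)n. \tag{4.2}$$

PROOF. We use the following theorem of Adamczak et al. (2011). Let $Z_1,\dots,Z_N$ be independent vectors in $R^p$, $N\ge p$, whose marginals in unit directions have subexponential norm at most $C$. Suppose that $P(\max|Z_i|>C(pN)^{1/4})\le e^{-\sqrt p}$. Then $|\sum(Z_iZ_i'-EZ_iZ_i')|\le C\sqrt{pN}$ with probability at least $1-2e^{-c\sqrt p}$.

Take $Z_i=\mathbf y_i\mathbf y_i'-\mathbf I$, $p=(m+1)(m+2)/2$ and $N=\max(n,p)$, adding independent observations if necessary. The marginals are centered Gaussian quadratics of bounded variance, and the condition on the norms follows from the chi-square tail. Thus $|\sum Z_iZ_i'|\le CN$, which gives (4.1).

The upper bound in (4.2) follows from the usual bound on the norm of a Gaussian matrix. For the lower bound, choose $h=h(\varepsilon)>0$ so that $P(|\theta'\mathbf y|\le h)\le(1-2\varepsilon)/4$ for all unit $\theta$. Slabs have Vapnik–Chervonenkis dimension $O(m)$. So, with probability at least $1-e^{-cn}$, each of these slabs contains at most $(1-2\varepsilon)n/2$ points. Then $E_w(\theta'\mathbf y)^2\ge h^2/2$. ∎

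THEOREM 2. *There are constants $C_0,L$, depending only on $\varepsilon$, with the following property. Let $n\ge Cm$ and $\kappa=C_0(1+m^2/n)$. With probability at least $1-Ce^{-cm}$, for every contamination of a sample from $N(\mathbf t,\Sigma)$, the estimator $\mathbf V$ loses at most $C(1+m^2/n)$ directions at factor $L$.*

PROOF. By equivariance take $\mathbf t=\mathbf 0$ and $\Sigma=\mathbf I$, and assume (4.1)–(4.2) for the sample before contamination. We show by induction that the good points have lost no more weight than the outliers.

While this holds, the good points retain weight at least $n-2k$, and the outliers carry a fraction $\beta\le\varepsilon$ of the current weight. Let $\mathbf M_G$ be the weighted average of $\mathbf y\mathbf y'$ over the good points. By (4.2), $c\mathbf I\le\mathbf M_G\le C\mathbf I$, and so $\mathbf M\ge c\mathbf I$.

Let $|\mathbf A|_F=1$. Applying (4.1) to $\mathbf M^{-1/2}\mathbf A\mathbf M^{-1/2}$ shows that the weighted variance of $\mathbf z'\mathbf A\mathbf z$ among the good points is at most $\kappa_1=C(1+m^2/n)$. Its mean among the good points differs from its overall mean by

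$$\Delta=\operatorname{tr}\mathbf A(\mathbf M^{-1/2}\mathbf M_G\mathbf M^{-1/2}-\mathbf I).$$

The between-groups part of the variance gives

$$(1-\beta)\Delta^2\le\beta v(\mathbf A). \tag{4.3}$$

Hence the good points contribute at most $\kappa_1+\varepsilon v(\mathbf A)$ to $v(\mathbf A)$. Take $\kappa=\kappa_1/(\frac12-\varepsilon)$. If $v(\mathbf A)>\kappa$, their contribution is less than half. Summing over the $\mathbf A_s$, the step removes less weight from the good points than from the outliers. This completes the induction.

At termination, (4.3) gives $|\mathbf M^{-1/2}\mathbf M_G\mathbf M^{-1/2}-\mathbf I|_F^2\le\kappa$. Thus at most $4\kappa$ eigenvalues of $\mathbf M^{-1}\mathbf M_G$ are below $\frac12$. It follows that $\mathbf M^{-1}$ has at most $4\kappa$ eigenvalues below $c$, and none above $C$. Since $\mathbf V^{-1}$ is the leading $m\times m$ block of $\mathbf M^{-1}$, interlacing finishes the proof. ∎

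An exhaustive search loses no directions. Choose $n-k$ points whose average of $\mathbf y\mathbf y'$ is at most $C$ times the average over any $n-2k$ of them. By (4.2), any $n-k$ good points qualify. Any qualifying set contains $n-2k$ good points, so its average lies between $c\mathbf I$ and $C\mathbf I$. For $n\ge Cm$, any obstacle to improving Theorem 2 is therefore computational.

**5. Outliers with a prescribed spectrum.** The hat matrix $\mathbf H=\mathbf X(\mathbf X'\mathbf X)^{-1}\mathbf X'$ determines the sample up to a linear map. It belongs to the Grassmann manifold $\mathcal G_m$ of orthogonal projections of rank $m$ in $R^n$. For a centered normal sample its law is the rotation-invariant one, denoted by $P_0$.

Let $\mathbf Q\in\mathcal G_k$, and write $\mathbf H=\mathbf U\mathbf U'$ with $\mathbf U'\mathbf U=\mathbf I$. The *spectrum* of $(\mathbf H,\mathbf Q)$ is the list $b=(b_1,\dots,b_m)$ of eigenvalues of $\mathbf U'\mathbf Q\mathbf U$. It determines the pair up to a common orthogonal transformation. If $\mathbf Q=\mathbf Q_S$ is the projection on the coordinates in a set $S$, then $b$ lists the shares of the total scatter carried by the observations in $S$.

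Given $b\in[0,1)^m$, contaminate a sample from $N(\mathbf 0,\mathbf I)$ as follows. Choose a uniformly random set $S$ of $k$ rows, and let $\mathbf G$ be the matrix of the other rows. Replace the rows in $S$ by

$$\mathbf U_1\operatorname{diag}\big(\sqrt{b_l/(1-b_l)}\big)(\mathbf G'\mathbf G)^{1/2}, \tag{5.1}$$

where $\mathbf U_1$ is an independent uniform $k\times m$ matrix with orthonormal columns. Then

$$\mathbf X'\mathbf X=(\mathbf G'\mathbf G)^{1/2}\operatorname{diag}\big(1/(1-b_l)\big)(\mathbf G'\mathbf G)^{1/2}. \tag{5.2}$$

Denote the resulting law of $\mathbf H$ by $P_b$. The matrix $\mathbf G(\mathbf G'\mathbf G)^{-1/2}$ is also uniform. Hence, given $S$, the pair $(\mathbf H,\mathbf Q_S)$ has spectrum $b$, and the law of $\mathbf H$ is invariant under the stabilizer of $\mathbf Q_S$ in $O(n)$.

Let $\mathcal P_D$ be the space of polynomials of degree at most $D$ in the entries of $\mathbf H$. The *advantage* of degree $D$ is

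$$\operatorname{Adv}_D(b)=\sup\{|E_bf-E_0f|:\ f\in\mathcal P_D,\ \operatorname{Var}_0f\le1\}.$$

When it tends to zero, the outliers move the mean of every such statistic by a vanishing fraction of its null standard deviation. This is what we mean by saying that these polynomials cannot detect them.

To standardize the spectrum, put

$$\alpha=k/n,\quad\gamma=m/n,\quad a=\alpha(1-\gamma)+\gamma(1-\alpha),\quad\sigma^2=\alpha(1-\alpha)\gamma(1-\gamma).$$

Then $c\le a\le\frac12$, $\ 2\sigma\le a$, and $c\gamma\le\sigma^2\le\gamma$. Define

$$\xi_l=\frac{b_l-a}{\sigma},\qquad T_i(b)=\sum_{l=1}^m\xi_l^i,\qquad \Gamma_D(b)=\max\Big(1,\ \max_{1\le i\le D}|T_i(b)-E_0T_i|^{1/i}\Big).$$

Here $E_0T_i$ refers to the spectrum of $(\mathbf H,\mathbf Q)$ with $\mathbf H\sim P_0$ and $\mathbf Q$ fixed.

**6. Polynomials on the Grassmann manifold.** We use three classical facts; see James and Constantine (1974) and Bachoc, Coulangeon and Nebe (2002). The norm of $L^2(P_0)$ is written $\|\cdot\|$. A tangent vector at $\mathbf U\mathbf U'$ is an $n\times m$ matrix with columns orthogonal to those of $\mathbf U$, and it carries the Frobenius norm.

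(a) For $j\le m\le n/2$, the space $\mathcal P_j$ is the orthogonal sum of inequivalent, absolutely irreducible $O(n)$-modules $\mathcal H_\lambda$, one for each partition $\lambda$ with $|\lambda|\le j$. The module $\mathcal H_\lambda$ has highest weight $2\lambda$, so its isomorphism class does not depend on $m$.

(b) The vectors of $\mathcal H_\lambda$ fixed by the stabilizer of a point of $\mathcal G_m$ form a line.

(c) The Laplacian acts on $\mathcal H_\lambda$ as multiplication by $-\sum_i2\lambda_i(2\lambda_i+n-2i)$.

By (c), every $f\in\mathcal P_D$ satisfies

$$2n\operatorname{Var}_0f\le E_0|\nabla f|^2\le4Dn\|f\|^2. \tag{6.1}$$

Since $O(n)$ acts transitively, the reproducing kernel of $\mathcal P_D$ is constant on the diagonal. Hence

$$\sup f^2\le(\dim\mathcal P_D)\|f\|^2\le(n^2+1)^D\|f\|^2. \tag{6.2}$$

Fix $\mathbf Q\in\mathcal G_k$, and give $T_i$ the *weight* $i$. Since $\sum_lb_l^i=\operatorname{tr}(\mathbf H\mathbf Q)^i$, a polynomial $F(T_1,\dots,T_D)$ of weight at most $j$ belongs to $\mathcal P_j$. Conversely, an element of $\mathcal P_j$ invariant under the stabilizer of $\mathbf Q$ has this form. Indeed, by the first fundamental theorem of invariant theory it is a combination of products of traces of words in $\mathbf H$ and $\mathbf Q$, with at most $j$ letters $\mathbf H$ in each product. Both letters are idempotent, so the traces reduce to the $\operatorname{tr}(\mathbf H\mathbf Q)^i$.

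For a polynomial $\phi$, the gradient of $\operatorname{tr}\phi(\mathbf U'\mathbf Q\mathbf U)$ is $2(\mathbf I-\mathbf H)\mathbf Q\mathbf U\phi'(\mathbf U'\mathbf Q\mathbf U)$. The chain rule therefore gives

$$|\nabla F|^2=\frac4{\sigma^2}\sum_lb_l(1-b_l)q(\xi_l)^2,\qquad q(x)=\sum_{i=1}^Di\,(\partial_iF)\,x^{i-1}, \tag{6.3}$$

where $\partial_i=\partial/\partial T_i$.

LEMMA 2. *Assume (A), and let $\mathbf H\sim P_0$.*

(i) *With probability at least $1-e^{-m}$, $\max_l|\xi_l|\le C$.*

(ii) *For $1\le i\le D$, $\ |E_0T_i|\le mC^i$ and $\operatorname{Var}_0T_i\le C^i$.*

(iii) *With probability at least $1-\exp(-cm^{1/3})$, every polynomial $q$ of degree at most $D$ satisfies*

$$\sum_{l:\,|\xi_l|\le1}q(\xi_l)^2\ge cmD^{-4}\max_{[-1,1]}q^2.$$

PROOF. A chi-square variable with $d$ degrees of freedom lies within a factor $1\pm s$ of $d$, except with probability at most $2e^{-ds^2/8}$, for $0<s<1$. We apply this to the usual representation of beta variables by ratios of chi-squares.

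(i) Take $\mathbf U$ uniformly distributed. For a fixed unit $\theta$, the variable $\theta'\mathbf U'\mathbf Q\mathbf U\theta$ is $\operatorname{Beta}(k/2,(n-k)/2)$. It differs from $\alpha$ by more than $s$ with probability at most $4e^{-cns^2}$. A $\frac14$-net with at most $9^m$ points gives $|\mathbf U'\mathbf Q\mathbf U-\alpha\mathbf I|\le C\sqrt\gamma$ with the stated probability. Finally, $|a-\alpha|\le\gamma$.

(ii) We always have $|\xi_l|\le1/\sigma\le C\sqrt m$. So (i) gives $E_0\max_l|\xi_l|^i\le C^i$ for $i\le2D$, which bounds the mean. By (6.3), $|\nabla T_i|^2\le Cni^2\max_l|\xi_l|^{2i-2}$. Now (6.1) bounds the variance.

(iii) We use the matrix model of Edelman and Sutton (2008). Let

$$A_i\sim\operatorname{Beta}\Big(\frac{k-i+1}2,\frac{n-k-i+1}2\Big)\ \ (i\le m),\qquad B_i\sim\operatorname{Beta}\Big(\frac{m-i}2,\frac{n-m-i+1}2\Big)\ \ (i<m)$$

be independent, and put $B_0=0$. Then $b$ has the law of the spectrum of the symmetric tridiagonal matrix $\mathbf J$ with entries

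$$J_{ii}=A_i(1-B_{i-1})+(1-A_{i-1})B_{i-1},\qquad J_{i,i+1}=\sqrt{A_i(1-A_i)B_i(1-B_{i-1})}.$$

Let $\delta=c_1/D^2$, with $c_1$ a small constant, and $N=\lfloor\delta m\rfloor$. Except with probability $Cme^{-c\delta^2m}\le\exp(-cm^{1/3})$, we have

$$|A_i-\alpha|\le C\delta\sqrt\gamma,\qquad|B_i-\gamma|\le C\delta\gamma\qquad(1\le i\le N+1).$$

On this event, consider the block of $(\mathbf J-a\mathbf I)/\sigma$ with indices $2,\dots,N+1$. It is within $C\delta$, in operator norm, of the adjacency matrix of a path. The eigenvalues of the latter are $2\cos(\pi l/(N+1))$, with gaps at most $2\pi/N$. Detaching the block from the rest of $\mathbf J$ is a perturbation of rank at most four.

Put $h=1/(2D^2)$, and choose $c_1$ so that $C\delta\le h/4$. By Weyl's inequality and interlacing, every interval of length $h$ in $[-1,1]$ contains at least $hN/(4\pi)-9\ge cmD^{-4}$ of the $\xi_l$. Markov's inequality for polynomials states that $\max|q'|\le D^2\max|q|$ on $[-1,1]$. Hence $|q|$ is at least half its maximum on one such interval. ∎

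The next lemma controls an invariant polynomial at spectra arbitrarily far from the typical ones.

LEMMA 3. *Assume (A), and let $F$ have weight at most $j$, where $1\le j\le D$. Then for every $b\in[0,1]^m$,*

$$|F(T(b))|\le\big(CD^{5/2}\,\Gamma_D(b)\big)^j\,\|F\|.$$

PROOF. We first show that

$$\|\partial_iF\|\le(CD^{5/2})^i\|F\|. \tag{6.4}$$

Let $\Omega$ be the event in Lemma 2(iii). If $|\xi_l|\le1$, then $a/2\le b_l\le\frac34$. So (6.3) gives, on $\Omega$,

$$|\nabla F|^2\ge cnD^{-4}\max_{[-1,1]}q^2.$$

Repeated use of Markov's inequality gives $i!\,|\partial_iF|=|q^{(i-1)}(0)|\le D^{2i-2}\max_{[-1,1]}|q|$. Thus $|\partial_iF|\le CD^{2i}n^{-1/2}|\nabla F|$ on $\Omega$, and by (6.1),

$$E_0(\partial_iF)^2I(\Omega)\le CD^{4i+1}\|F\|^2.$$

The function $\partial_iF$ also belongs to $\mathcal P_D$. By (6.2) and (A),

$$E_0(\partial_iF)^2I(\Omega^c)\le(n^2+1)^De^{-cm^{1/3}}\|\partial_iF\|^2\le\tfrac12\|\partial_iF\|^2.$$

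The last two inequalities prove (6.4).

For a multi-index $\mu$, put $w(\mu)=\sum_ii\mu_i$. Iterating (6.4) gives $\|\partial^\mu F\|\le(CD^{5/2})^{w(\mu)}\|F\|$. The derivative vanishes if $w(\mu)>j$, and at most $2^j$ multi-indices have $w(\mu)\le j$. By Chebyshev's inequality and Lemma 2(ii), there is a value $T^0$ of $T$ such that

$$|\partial^\mu F(T^0)|\le2^{j+1}\|\partial^\mu F\|\ \text{ for all }\mu,\qquad|T_i^0-E_0T_i|\le C^i\ \text{ for all }i\le D.$$

Indeed, each of these two families of inequalities fails with probability at most $\frac14$. Now $|T_i(b)-T_i^0|\le(C\Gamma_D(b))^i$. The Taylor expansion of $F$ at $T^0$ is finite, and gives

$$|F(T(b))|\le2^{j+1}\|F\|\sum_{w(\mu)\le j}\big(CD^{5/2}\Gamma_D(b)\big)^{w(\mu)}.$$

This proves the lemma. ∎

**7. The low-degree bound.** We can now bound the advantage for an arbitrary spectrum.

THEOREM 3. *Assume (A), let $b\in[0,1)^m$, and put $\rho=CD^9\,\Gamma_D(b)^2/\sqrt n$. If $\rho\le\frac12$, then*

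$$\operatorname{Adv}_D(b)^2\le2\rho.$$

*The same bound holds when $P_b$ is conditioned on a given observation being an outlier.*

PROOF. Regard $\mathcal H_\lambda$ as an abstract Euclidean $O(n)$-module of dimension $d_\lambda$. By (a) and (b), there are equivariant maps $v_\lambda$ from $\mathcal G_m$, and $w_\lambda$ from $\mathcal G_k$, into its unit sphere. Every $f\in\mathcal P_D$ can be written as

$$f(\mathbf H)=E_0f+\sum_{1\le|\lambda|\le D}d_\lambda^{1/2}\langle f_\lambda,v_\lambda(\mathbf H)\rangle,\qquad\operatorname{Var}_0f=\sum_\lambda|f_\lambda|^2.$$

The quantity $d_\lambda^{1/2}\langle v_\lambda(\mathbf H),w_\lambda(\mathbf Q)\rangle$ depends only on the spectrum $b$ of $(\mathbf H,\mathbf Q)$. Call it $p_\lambda(b)$.

Averaging over the stabilizer of $\mathbf Q_S$ is, by (b), the orthogonal projection on the line through $w_\lambda(\mathbf Q_S)$. Hence

$$d_\lambda^{1/2}E_b[v_\lambda(\mathbf H)\mid S]=p_\lambda(b)\,w_\lambda(\mathbf Q_S).$$

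Let $S'$ be an independent copy of $S$. Maximizing over the $f_\lambda$ gives the exact formula

$$\operatorname{Adv}_D(b)^2=\sum_{1\le|\lambda|\le D}p_\lambda(b)^2\;E\langle w_\lambda(\mathbf Q_S),w_\lambda(\mathbf Q_{S'})\rangle. \tag{7.1}$$

Both factors will be bounded by Lemma 3.

Let $|\lambda|=j$. As a function of $\mathbf H$, $p_\lambda$ is an invariant element of $\mathcal P_j$ of norm one. Therefore

$$|p_\lambda(b)|\le\big(CD^{5/2}\Gamma_D(b)\big)^j. \tag{7.2}$$

Likewise, $\mathbf Q'\mapsto d_\lambda^{1/2}\langle w_\lambda(\mathbf Q_S),w_\lambda(\mathbf Q')\rangle$ is an invariant polynomial on $\mathcal G_k$, of degree at most $j$ and norm one. We apply Lemma 3 with $m$ replaced by $k$, so that now $\sigma\ge c$. The spectrum of $(\mathbf Q_{S'},\mathbf Q_S)$ consists of $s=|S\cap S'|$ ones and $k-s$ zeros. For this spectrum,

$$T_1-E_0T_1=(s-k^2/n)/\sigma,\qquad|T_i-E_0T_i|\le2k\sigma^{-i}\quad(i\ge2).$$

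Thus $\Gamma_D\le C(\sqrt n+|s-k^2/n|)$. The variable $s$ is hypergeometric with mean $k^2/n$, and Hoeffding's inequality gives $E|s-k^2/n|^j\le(C\sqrt{jn})^j$. It follows that

$$E|\langle w_\lambda(\mathbf Q_S),w_\lambda(\mathbf Q_{S'})\rangle|\le d_\lambda^{-1/2}(CD^3\sqrt n)^j. \tag{7.3}$$

It remains to bound $d_\lambda$ from below. In the complexification of $\mathcal H_\lambda$, the highest weight vector generates an irreducible $GL(\lfloor n/2\rfloor)$-module of highest weight $2\lambda$. Its dimension is the number of semistandard tableaux of shape $2\lambda$ with entries at most $\lfloor n/2\rfloor$. Each set of $2j$ distinct entries gives at least one tableau. Hence

$$d_\lambda\ge\binom{\lfloor n/2\rfloor}{2j}\ge\Big(\frac n{6D}\Big)^{2j}. \tag{7.4}$$

There are at most $2^j$ partitions of $j$. Inserting (7.2)–(7.4) in (7.1) gives $\operatorname{Adv}_D(b)^2\le\sum_{j\ge1}\rho^j\le2\rho$.

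Formula (7.1) holds for any law of $S$. If $S$ is conditioned to contain a given index, then $s-1$ is hypergeometric and $|Es-k^2/n|\le1$. So (7.3) still holds, which proves the last assertion. ∎

**8. Hidden directions.** Apart from powers of $D$, Theorem 3 allows $T_i$ to differ from its null mean by $n^{i/4}$. We now choose $b$ within these limits and with many coordinates near one.

THEOREM 4. *Assume (A). Let $0<\eta\le\frac14$, and let $r$ be an integer with $1\le r\le cm^2/n$. There is a spectrum $b\in[0,1)^m$, not depending on $D$, with at least $r$ coordinates equal to $1-\eta$, such that*

$$\operatorname{Adv}_D(b)^2\le CD^9\Big(n^{-1/10}+\sqrt{rn/m^2}\Big) \tag{8.1}$$

*whenever the right side is at most one. If $r\le cm^3/n^2$, then $b$ can be chosen so that the second term is absent. Both statements also hold conditionally on a given observation being an outlier.*

PROOF. The values $b_l=1-\eta$ and $b_l=0$ correspond to $\xi_l=R$ and $\xi_l=-R'$, where

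$$R=(1-\eta-a)/\sigma,\qquad R'=a/\sigma.$$

Both $R$ and $R'$ are at least one, and both lie between $c\sqrt{n/m}$ and $C\sqrt{n/m}$.

By Lemma 2 with $D=4$, there is a standardized spectrum $\xi_1^0,\dots,\xi_m^0$, arising from a point of $[0,1)^m$, with the following properties. Its entries are bounded by $C$. Its first four power sums are within $C$ of their null means. The matrix $\big(\sum_l(\xi_l^0)^{i+j}\big)_{0\le i,j\le4}$ is at least $cm\mathbf I$.

Consequently, for any $s_0,\dots,s_4$ with $\max|s_i|\le cm$, there is a polynomial $g$ of degree at most four such that

$$\sum_lg(\xi_l^0)(\xi_l^0)^i=s_i\quad(0\le i\le4),\qquad\max_l|g(\xi_l^0)|\le1.$$

Place mass $1-g(\xi_l^0)$ at each $\xi_l^0$, mass $r$ at $R$, and mass $r'$ at $-R'$.

In the general case, take

$$r'=r(R/R')^3,\qquad s_i=rR^i+r'(-R')^i\ \ (i\le3),\qquad s_4=0.$$

Then $s_3=0$ and $\max|s_i|\le CrR^2$, which is small enough when $r\le cm^2/n$. The masses are nonnegative and sum to $m$. Their first three power sums equal those of $\xi^0$, and the fourth differs by at most $CrR^4$.

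If $r\le cm^3/n^2$, take instead $r'=0$ and $s_i=rR^i$ for $i\le4$. This choice is admissible because $rR^4\le Crn^2/m^2$. Now all four power sums equal those of $\xi^0$.

It remains to make the masses integers. While more than five are fractional, move these in a direction that preserves the power sums of orders $0,\dots,4$, until one of them reaches an integer. At the end at most five are fractional, and their sum is an integer. Round them up or down so as to preserve that sum. This last operation changes $T_i$ by at most $5(CR)^i$. The mass $r$ at $R$ is untouched, and the mass at $-R'$ is at most $r'+1$.

Let $b$ be the spectrum with these multiplicities. For $5\le i\le D$, Lemma 2(ii) gives

$$|T_i(b)-E_0T_i|\le C^i(m+rR^i).$$

Hence $\Gamma_D(b)\le C(m^{1/5}+r^{1/4}R)$ in the general case. In the second case, $\Gamma_D(b)\le C(m^{1/5}+r^{1/5}R)\le Cn^{1/5}$. Theorem 3 now gives the result. ∎

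The bound does not depend on $\eta$, although by (5.2) the outliers inflate $r$ directions by the factor $1/\eta$. The next result shows that a good estimator would expose them.

THEOREM 5. *Assume (A). Let $L>1$ and $\eta\le c/L^2$, and let $b\in[0,1)^m$ have at least $r$ coordinates equal to $1-\eta$. Let $\mathbf V$ be an equivariant estimator. Suppose that, with probability at least $1-\delta$, it loses fewer than $r/2$ directions at factor $L$, both for a sample from $N(\mathbf 0,\mathbf I)$ and for its contamination (5.1).*

*Let $N_{\mathbf V}$ be the number of eigenvalues of $(\mathbf X'\mathbf X/n)^{-1}\mathbf V$ below $1/(9L)$. Then the test that rejects when $N_{\mathbf V}>r/2$ is a function of $\mathbf H$, and it distinguishes $P_0$ from $P_b$ with each error probability at most $\delta+e^{-cn}$.*

PROOF. By equivariance, $N_{\mathbf V}$ is unchanged by linear maps of the data, so it depends only on $\mathbf H$.

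Without contamination, $\mathbf X'\mathbf X/n\le9\mathbf I$ except with probability $e^{-cn}$. When the estimator succeeds, $\theta'\mathbf V\theta\ge|\theta|^2/L$ on a subspace of codimension less than $r/2$. The minimax principle gives $N_{\mathbf V}<r/2$.

Under (5.1), we have $m\le\varepsilon n$ and $n-k\ge(1-\varepsilon)n$. So $\mathbf G'\mathbf G\ge cn\mathbf I$ except with probability $e^{-cn}$. By (5.2), $\theta'\mathbf X'\mathbf X\theta/n\ge c|\theta|^2/\eta$ on a subspace of dimension $r$. When the estimator succeeds, $\theta'\mathbf V\theta\le L|\theta|^2$ on a subspace of codimension less than $r/2$. The intersection of the two subspaces has dimension greater than $r/2$, and on it the ratio of the two forms is at most $CL\eta<1/(9L)$. Hence $N_{\mathbf V}>r/2$. ∎

Two choices of parameters give the statements made in the abstract. In both, $m\to\infty$, $n\ge m/\varepsilon$, and the factor $L$ may grow arbitrarily with $m$.

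(i) Let $n\le m^2/(\log m)^{38}$. Take $D=\lfloor(\log m)^2\rfloor$ and $r=\lfloor m^2/(n(\log m)^{38})\rfloor$. Then $\operatorname{Adv}_D(b)^2=O(1/\log m)$.

(ii) Let $n=O(m)$. Take $D=\lfloor m^{1/100}\rfloor$ and $r=\lfloor cm^3/n^2\rfloor$, which is a positive fraction of $m$. Then $\operatorname{Adv}_D(b)^2=O(m^{-1/100})$.

In each case, an equivariant estimator that lost fewer than $r/2$ directions with probability tending to one would yield a consistent test, at the cost of one more eigenvalue computation. Yet all polynomials of degree $D$ have vanishing advantage in the same problem.

**9. Independent outliers.** The usual lower bounds compare $N(\mathbf 0,\mathbf I)^{\otimes n}$ with a mixture of product laws. Such a comparison cannot reach (1.1).

THEOREM 6. *Let $n\ge2$ and $32\le r\le m$. There is a polynomial of degree eight in the sample, with mean zero and variance one under $N(\mathbf 0,\mathbf I)^{\otimes n}$, that has the following property. Its mean under $P^{\otimes n}$ is at least $cnr^2/m^2$ whenever $P=(1-\varepsilon)N(\mathbf 0,\Sigma)+\varepsilon\nu$, the matrix $\Sigma$ has $r$ eigenvalues at most $\frac12$, and $\nu$ has finite fourth moments.*

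PROOF. Let $\phi(\mathbf x)$ list an orthonormal basis, under $N(\mathbf 0,\mathbf I)$, of the centered polynomials of degree at most four. It has $d\le m^4$ entries. The statistic $\sum_{i<j}\phi(\mathbf x_i)'\phi(\mathbf x_j)$ has null mean zero and null variance $\binom n2d$. Its mean under $P^{\otimes n}$ is $\binom n2|E_P\phi|^2$.

Let $\Pi$ project on the $r$ given eigenvectors, and put $f=(|\Pi\mathbf x|^2-r)^2-2r$. Under $N(\mathbf 0,\mathbf I)$, $f$ has mean zero and variance $8r^2+48r$. On the other hand, $E_Pf\ge r^2/8-2r\ge r^2/16$. The Cauchy–Schwarz inequality gives $|E_P\phi|^2\ge cr^2$, and normalizing the statistic proves the theorem. ∎

Thus product constructions have large advantage once $r\gg m/\sqrt n$. When $n$ is proportional to $m$, they hide at most order $\sqrt m$ directions, whereas (5.1) hides order $m$. The right order for estimation with independent outliers is not determined here, nor is the dependence of (1.1) on $\varepsilon$.

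Finally, Theorems 3 and 4 are unconditional statements about polynomials. To conclude that no polynomial-time equivariant estimator improves on Theorem 2 by more than a power of $\log m$, one must assume that the low-degree prediction is correct for $P_0$ against $P_b$. We have not proved this, and the prediction has known exceptions. Jia and Vijayaraghavan (2026) give one in subspace recovery, where the subspace has dimension at most one and is exposed by one or two points. In the present construction the good points are spread over at least $m-r$ dimensions, so that method does not directly apply.
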